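# Complete Forward Selection in Decomposable Models in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a complete run of forward selection in decomposable models can be carried out in time nearly linear in the number of candidate edges. Given a graph with $n$ vertices, $m$ edges and maximum degree $\Delta$, our algorithm finds an edge-maximal chordal subgraph in $O(m+n\log\Delta)$ time. This improves the $O(\Delta m)$ bound that Dearing, Shier and Warner obtained in 1988. It is linear whenever the average degree is at least logarithmic, and it reduces the cost on dense graphs from $O(n^3)$ to $O(n^2)$.

The algorithm also accepts an arbitrary test for deciding whether an eligible edge should be added, and it tests each candidate at most once. If rejections persist when the separator grows, the run ends in a model where no step remains. We prove that some such condition is necessary: for the KL divergence and general distributions, a run of $k$ steps can require $\Omega(nk)$ evaluations. The algorithm extends to bounded clique size and to mixed graphs.

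## 1 Introduction

Decomposable models are the graphical models whose graphs are chordal. Their likelihoods factor over cliques and separators, so they can be fitted in closed form, and the effect of adding an edge can be computed from one marginal distribution [Lau96]. Forward selection exploits this. It starts from the null model and adds one edge at a time, subject to chordality, until no acceptable edge remains. It is still a standard way of choosing such a model [Lab26].

The chordality constraint is what makes the procedure costly. For forests, an edge that closes a cycle can be discarded for good, so one pass over the candidates suffices. For chordal graphs, an edge that cannot be added now may become eligible later. Deshpande, Garofalakis and Jordan [DGJ01] deal with this by maintaining all eligible edges. They spend $O(n^2)$ time and $O(n)$ new entropies on each step, which gives $O(n^2k)$ time for a run of $k$ steps. Ibarra [Iba08] tests or performs a single update in $O(n)$ time, and Petitjean and Webb [PW15] obtain large practical gains by avoiding repeated evaluations.

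We study the cost of the run as a whole. In its simplest form, a graph $G$ of candidate edges is given and every eligible candidate is acceptable. The run then ends in a *maximal chordal subgraph* of $G$. Dearing, Shier and Warner [DSW88] find such a subgraph in $O(\Delta m)$ time, as does Xue [Xue94], and the vertex-incremental method of Berry, Heggernes and Villanger [BHV06] takes $O(nm)$ time. All of these bounds are cubic on dense graphs. Dusart, Habib and Corneil [DHC16] obtain $O(n+m\log n)$ for cocomparability graphs. We know of no earlier near-linear bound for general graphs.

The paper makes two contributions. The first is an algorithm that finds a maximal chordal subgraph of any graph in $O(m+n\log\Delta)$ time. Its entire run thus fits within the $O(n^2)$ time of a single step of [DGJ01]. With an arbitrary acceptance test, it examines each candidate at most once and spends $O(\log\Delta)$ additional time on each rejection. The second is a lower bound. For general distributions, $\Omega(n)$ evaluations per step can be necessary to reach a model where no step remains, so the entropy count of [DGJ01] is tight.

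Our algorithm chooses the order in which edges are considered. It does not take the edge of largest gain at each step, and we make no claim about how its final score compares with the best possible one.

In Section 2, we describe how an eligible edge must lie relative to an ordering of the model. Section 3 presents the algorithm and its running time. In Section 4, we apply it to clique constraints and to the KL divergence, and state the lower bound. Section 5 considers other starting models, Section 6 treats mixed graphs, and Section 7 concludes. The remaining proofs are in the appendices.

## 2 Characterizing Where Forward Selection Stops

Let $G=(V,E)$ be the *candidate graph*, with $n$ vertices, $m$ edges and all degrees at most $\Delta$, where $\Delta\ge2$. A *model* is a chordal spanning subgraph $M$ of $G$. A pair $uv\notin M$ is *eligible* if $M+uv$ is chordal. Its *separator* is $N_M(u)\cap N_M(v)$. We write $S+u$ for $S\cup\{u\}$, and use two known results.

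**Theorem 2.1** [DGJ01, GG99] A pair $uv\notin M$ is eligible iff its separator $S$ separates $u$ from $v$ in $M$. In that case, $S+u+v$ is the only maximal clique of $M+uv$ that contains both $u$ and $v$.

**Theorem 2.2** [RTL76, FL89] If $M\subsetneq M'$ are chordal graphs on the same vertices, then some edge of $M'\setminus M$ is eligible in $M$.

**Definition:** A *test* $\tau(u,v\mid S)$, symmetric in $u$ and $v$, either accepts or rejects. It is *monotone* if rejection at $S$ implies rejection at every superset of $S$ that avoids $u$ and $v$. A model is *terminal* if the test rejects every eligible candidate, given that candidate's separator.

**Definition:** A *construction order* of $M$ is a linear order $\prec$ on $V$ such that, for every $v$, the set $P(v)$ of neighbors of $v$ that precede it is a clique.

A construction order is a reversed perfect elimination order, so a graph has one iff it is chordal [RTL76]. The next result reduces the question of whether a model is terminal to a condition that can be enforced one vertex at a time. It is proved in Appendix A.

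**Theorem 2.3** Let $\prec$ be a construction order of $M$, and let $uv$ be eligible with separator $T$. After possibly exchanging $u$ and $v$, there is a vertex $q\preceq v$ with $P(q)=T$ for which one of the following holds:

1. $u\prec q$;
2. $M$ has an edge $ab$ such that $a\prec q\prec b$, and both $a$ and $b$ are adjacent to all of $T$.

## 3 A Single Pass over the Candidate Edges

As in [DSW88], we build the model along a construction order, and every vertex that has not yet been placed is attached to a clique. The algorithm of [DSW88] performs one inclusion test between two cliques for each candidate edge, and this accounts for its factor $\Delta$. Inserting $\tau$ into that algorithm would already give one test per candidate. Our contribution is a schedule under which no inclusion test is needed.

The schedule has two ingredients. First, we keep the cliques of all unplaced vertices nested, so that a newly placed vertex is automatically adjacent to each of them. This resembles the nested slices of lexicographic breadth-first search [RTL76]. Second, we extend a clique by the most recently placed vertex available, as in lexicographic depth-first search [CK08]. We will see that one adjacency lookup then replaces each remaining inclusion test.

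### 3.1 Selection Algorithm

Every vertex is first *pending* and later *finished*. Of two finished vertices, the one finished later is *younger*. When $x$ is finished, each candidate edge from $x$ to a pending vertex $v$ becomes an *arc* $(x,v)$, with tail $x$ and head $v$. An arc is *live* until it is either *tested* or *pruned*, and it never becomes live again.

The algorithm is shown in Figure 1. We say that the call Grow$(S,U)$ *holds* the vertices currently in $U$. One execution of Lines 6–11 is a *round*, and $p$ is its *pivot*.

```
Input:  candidate graph G = (V,E), test τ
Output: model M
M ← (V,∅);  Grow(∅,V)

procedure Grow(S,U)
 1.  while U ≠ ∅ do
 2.     if no live arc has its head in U then
 3.        remove any vertex q from U and finish it
 4.        create a live arc (q,v) for each pending v with qv ∈ E
 5.     else
 6.        p ← the youngest tail of a live arc with head in U;  W ← ∅
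 7.        for each live arc (p,v) with v ∈ U do
 8.           mark (p,v) as tested
 9.           if τ(p,v | S) accepts, add pv to M and move v from U to W
10.        prune each live arc (x,v) with v ∈ W and xp ∉ M
11.        if W ≠ ∅ then Grow(S+p, W)
```

Figure 1: The Forward Selection Algorithm

Every iteration finishes a vertex or tests an arc, so the algorithm terminates.

**Theorem 3.1** For every candidate graph and every test, the algorithm has the following properties:

1. Each test is applied to a currently eligible candidate with its current separator, and the candidate is added iff it is accepted. In particular, $M$ is always chordal.
2. No candidate is tested twice.
3. If a candidate is eligible in the final model, with separator $T$, then it was tested with some $S\subseteq T$ and rejected.
4. Apart from the tests themselves, the running time is $O(m+(n+r)\log\Delta)$, where $r$ is the number of rejections.

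In particular, the final model is terminal whenever the test is monotone.

Properties 1–3 are proved in Appendix B, and Property 4 in Section 3.3. For the test that always accepts, we have $r=0$, and by Property 3 no candidate remains eligible. Theorem 2.2 then gives our main result.

**Corollary 3.1** A maximal chordal subgraph of any graph can be found in $O(m+n\log\Delta)$ time.

These are deterministic bounds on a RAM. They use an $n\times n$ table that records the edges of $M$. Only $O(m)$ of its cells are accessed, and it need not be initialized [AHU74, Exercise 2.12]. If the table is replaced by hashing, the bounds hold in expectation with $O(n+m)$ space. The set $S$ is kept on a stack and passed to the test by reference.

### 3.2 Properties of Live Arcs

An edge is only ever added between a finished vertex and a pending one. Adjacency between finished vertices therefore never changes.

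**Lemma 3.1** Suppose that $v$ is held by Grow$(S,U)$. Then:

1. $S$ is a clique of finished vertices, and $N_M(v)=S$;
2. an untested arc $(x,v)$ is live iff $x$ is adjacent in $M$ to all of $S$.

**Proof:** Both statements hold initially.

Suppose that $q$ is finished in a call with set $S'$, so that $N_M(q)=S'$. Every pending vertex is held by an active call. The sets of the active calls are nested, and $S'$ is the largest of them. Hence each arc created in Line 4 satisfies the second statement.

Now suppose that $v$ moves to $W$ in a round with pivot $p$. The arc $(p,v)$ was live, so $S+p$ is a clique, and it is the new neighborhood of $v$. Line 10 prunes exactly those live arcs into $v$ whose tails are not adjacent to $p$. An arc pruned earlier has a tail that is not adjacent to some member of $S$, and this remains so. ∎

It follows that the finishing order is a construction order of the final model, and that $P(q)$ is the set $S$ of the call that finishes $q$.

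Executing Line 10 literally would be too slow, because an arc could be inspected each time its head enters a new call. The next lemma allows us to omit that line and recognize pruned arcs when we meet them.

**Lemma 3.2** Suppose that $v$ is held by Grow$(S,U)$ with $S\ne\emptyset$, and let $z$ be the youngest vertex of $S$. An untested arc $(x,v)$ is live iff $x$ is younger than $z$ or $xz\in M$.

**Proof:** The arcs from $S$ to $v$ have been tested, so $x\notin S$.

Suppose that $x$ is older than $z$. The set $P(z)+z$ is a clique containing $S$. Thus $x$ is adjacent to $z$ iff it is adjacent to all of $S$, and Lemma 3.1 applies.

Suppose that $x$ is younger than $z$. An arc into $v$ can be pruned only in a round whose pivot belongs to $S$. By Line 6, the tail of the pruned arc is older than that pivot. So $(x,v)$ has not been pruned. ∎

### 3.3 Complexity Analysis

Relative to a given call, an arc is *old* if it existed when the call began, and *new* otherwise. New arcs have younger tails than old ones. No arc into $v$ is pruned while $v$ stays in $U$.

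Each call stores $U$ as a doubly linked list, together with the youngest vertex of $S$. Each pending vertex points to the call that holds it. We maintain three further structures.

**A stack for each vertex.** The stack $L(v)$ holds untested arcs into $v$, with the youngest tail on top. Line 4 pushes onto it. An arc selected in Line 7 is on top of its stack, and is popped. After the test, we pop pruned arcs until the top is live or the stack is empty. For this we use Lemma 3.2, with the set $S+p$ if $v$ was accepted and the set $S$ otherwise. (If the set is empty, nothing has been pruned.) The top of $L(v)$ is thus always the youngest live arc into $v$. Each arc is pushed once and popped at most once, so the total cost is $O(m)$.

**A stack for each call.** Line 4 also pushes $(q,v)$ onto a stack $D$ belonging to the call that holds $v$. At Line 2, we pop entries of $D$ as long as the head of the top entry has left $U$. If $D$ is then nonempty, the tail of its top entry is the pivot. The arcs from that pivot are consecutive in $D$. We pop them all and test those whose heads are still in $U$. Each arc enters one such stack, once, so the total cost is again $O(m)$.

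**A tournament for each call.** If $D$ is empty, all live arcs into $U$ are old. For $v\in U$, let $\mathrm{key}(v)$ be the finishing time of the youngest tail of a live old arc into $v$. The key is $0$ if there is no such arc, or if $v$ has left $U$.

When the call begins, we read the keys from the tops of the stacks $L(v)$ and place them at the leaves of a complete binary tree, padded with zeros. Each internal node stores the maximum key below it. The outermost call has no old arcs and needs no tree.

When $D$ is empty, the root of the tree either shows that no live arc enters $U$ or identifies the pivot. In the latter case, the heads of the pivot's arcs are the leaves with maximum key, and we find them by descending from the root. A key changes in only two cases:

- When $v$ moves to $W$, its key becomes $0$.
- When an old arc into $v$ is rejected, the new key is read from $L(v)$.

After the tests of a round, we recompute the ancestors of all changed leaves, level by level.

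It remains to bound the cost of the trees. A vertex enters a call other than the outermost one only by gaining an edge. The initial sizes of all calls therefore sum to at most $n+m$, and building the trees takes $O(n+m)$ time.

Consider a call, other than the outermost one, that begins with $s$ vertices. These are all neighbors of one pivot, so $s\le\Delta$. The cost of searching and updating its tree in a round is proportional to the number of ancestors of the leaves tested in that round. A rejected leaf has $O(\log\Delta)$ ancestors. The $g=|W|$ accepted leaves together have
$$O\bigl(g\,(1+\log(s/g))\bigr)$$
ancestors, because the top $\lceil\log_2 g\rceil$ levels contain $O(g)$ nodes and every other level contains at most $g$ of these ancestors. We charge $O(1+\log(s/g))$ to each vertex of $W$.

The call that receives $W$ begins with exactly $g$ vertices. If $v$ passes through inner calls of initial sizes $\Delta\ge s_1\ge\dots\ge s_t\ge1$, then $t=|P(v)|$, and its total charge is of order
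$$\sum_{i<t}\Bigl(1+\log\frac{s_i}{s_{i+1}}\Bigr)\ \le\ |P(v)|+\log\Delta .$$
Summing over $v$ gives $O(m+n\log\Delta)$. The rejections add $O(r\log\Delta)$. This proves Property 4. ∎

## 4 Complexity of Selection with Constraints and Scores

### 4.1 Constraints on Cliques

Let $\mathcal K$ be a family of *allowed* subsets of $V$ that contains all singletons and is closed under taking subsets. For example, $\mathcal K$ may consist of the sets whose marginal tables fit a memory bound, or of the sets whose sample covariance matrix is nonsingular.

**Theorem 4.1** Among the models all of whose cliques are allowed, an edge-maximal one can be found with at most $m$ membership queries to $\mathcal K$ and $O((n+m)\log\Delta)$ further time. If the constraint is a bound on clique size, the time is $O(m+n\log\Delta)$.

**Proof:** Accept $(u,v\mid S)$ iff $S+u+v\in\mathcal K$. This test is monotone, and by Theorem 2.1 all cliques remain allowed. If a strictly larger model had only allowed cliques, Theorem 2.2 would give an eligible candidate that the test accepts. This is impossible, since the final model is terminal.

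For a size bound $c$, rejections occur only in calls with $|S|=c-1$, and such calls reject everything. They can finish their vertices directly, without examining any arc into them. ∎

The bound of $m$ queries is optimal. If only singletons are allowed, every candidate must be queried to establish that the null model is maximal.

### 4.2 The KL Divergence

Adding an eligible edge $uv$ with separator $S$ decreases the KL divergence from the saturated model by
$$I(u;v\mid S)=H(S+u)+H(S+v)-H(S+u+v)-H(S),$$
where $H$ denotes entropy [DGJ01, Corollary 4.1]. Fix a threshold $\lambda\ge0$. The *KL test* accepts iff $I(u;v\mid S)>\lambda$.

**Theorem 4.2** With the KL test, every step of the algorithm improves the divergence by more than $\lambda$, and at most $n+2m$ entropies are computed in the whole run. The final model is terminal in each of the following cases:

1. The distribution is a nondegenerate Gaussian whose precision matrix has no positive off-diagonal entry.
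2. $\lambda=0$, and the conditional independences of the distribution are exactly the separations of some undirected graph, as assumed in [AW08].

**Proof:** The first claim follows from Property 1 of Theorem 3.1. For the count, compute the $n$ single-variable entropies at the start. When $(p,v\mid S)$ is tested with $S\neq\emptyset$, the values $H(S)$ and $H(S+v)$ are known from the test that brought $v$ into the present call. So each test needs at most two new entropies.

It remains to show that the test is monotone in the two cases. In the second case, a set that separates $u$ from $v$ continues to do so when it is enlarged.

In the first case, let $K$ be the precision matrix of $(u,v,s)$ given $S$. It arises from the full precision matrix by taking a principal submatrix and then Schur complements. Both operations preserve positive definiteness and the sign condition. The precision matrix of $(u,v)$ given $S+s$ is a principal submatrix of $K$, while that of $(u,v)$ given $S$ has entries $K_{ij}-K_{is}K_{sj}/K_{ss}$. Compared with the former, the latter has diagonal entries that are no larger, and an off-diagonal entry whose absolute value is no smaller. Its squared partial correlation $\rho^2$ is therefore no smaller. Since $I=-\frac12\log(1-\rho^2)$, we get $I(u;v\mid S+s)\le I(u;v\mid S)$. ∎

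For other distributions, including typical empirical ones, the guarantee is Property 3: every candidate that is still eligible has been rejected given a subset of its separator. We now show that, in general, a terminal model cannot be reached with $O(1)$ evaluations per candidate.

Let all pairs be candidates. Consider a deterministic procedure that starts from the null model and learns about the distribution through *queries*. A query names a currently eligible pair $uv$, with separator $S$, and returns the entire marginal distribution of $S+u+v$. The procedure may add a pair only if a query has shown that the KL test accepts it with its current separator. It must stop at a terminal model.

**Theorem 4.3** Let $n=2h+2$ and $1\le w\le h/2$. There is a threshold $\lambda>0$ such that, for every procedure of this kind, some strictly positive distribution on $n$ binary variables forces it to make at least $wh^2/4$ queries while adding only $k\le3wn$ edges. The number of queries is therefore $\Omega(nk)$.

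The proof is in Appendix C. The procedure of [DGJ01] computes $O(n^2+nk)$ entropies, so its count is optimal up to a constant factor for general distributions.

## 5 Other Starting Models

Our algorithm starts from the null model. Starting from a prescribed model raises a different difficulty, even if we ask only whether one more step is possible.

**Theorem 5.1** Given sets $A_1,\dots,A_N,B_1,\dots,B_N\subseteq\{1,\dots,N\}$, one can construct in $O(N^2)$ time a graph $G$ on $3N+1$ vertices and a chordal spanning subgraph $M$, such that $M$ is maximal iff $A_i\cap B_j\neq\emptyset$ for all $i,j$.

**Proof:** Let $M$ consist of a clique $K=\{0,1,\dots,N\}$, vertices $u_i$ with neighborhoods $A_i$, and vertices $v_j$ with neighborhoods $K\setminus B_j$. This is a split graph, and hence chordal. Obtain $G$ by adding all pairs $u_iv_j$.

The separator of $u_iv_j$ is $A_i\setminus B_j$. If $A_i\cap B_j=\emptyset$, it is the whole neighborhood of $u_i$, so the pair is eligible. If $x\in A_i\cap B_j$, the path $u_i,x,0,v_j$ avoids the separator, so the pair is not eligible. Now apply Theorem 2.2. ∎

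A near-linear test of maximality would thus decide, in nearly quadratic time, whether a product of two Boolean matrices has a zero entry. We know of no such algorithm. Corollary 3.1 produces a maximal model without having to check one.

## 6 Mixed Graphs

Suppose that each variable is marked as discrete or continuous. Let $M^*$ be obtained from $M$ by adding a vertex $*$ adjacent to all discrete vertices.

**Theorem 6.1** [Lei89, Lau96] A mixed graph $M$ is strongly decomposable iff $M^*$ is chordal.

Run the algorithm on $G^*$ and finish $*$ first. Accept all edges at $*$, and omit $*$ from the separator in all other tests. The first round has pivot $*$ and adds every edge at $*$. From then on, the current graph is $M^*$ for a strongly decomposable model $M$. Applying Theorems 3.1 and 2.2 to $G^*$ gives the following.

**Corollary 6.1** Theorem 3.1 holds for strongly decomposable models, with $\log n$ in place of $\log\Delta$. In particular, a maximal strongly decomposable subgraph of a mixed graph can be found in $O(m+n\log n)$ time.

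## 7 Conclusions

Forward selection does not have to maintain the set of eligible edges. If the candidates are considered in a suitable order, each is examined at most once, and the bookkeeping for the entire run is nearly linear. This yields maximal chordal subgraphs in $O(m+n\log\Delta)$ time, and terminal models for all monotone tests. For the KL divergence in general, $\Omega(n)$ evaluations per step can be unavoidable. The term $n\log\Delta$ comes only from the tournaments of Section 3.3, and we leave open whether it can be removed for very sparse graphs.

## A Proof of Theorem 2.3

We begin with a standard property of construction orders.

**Lemma A.1** The latest vertex of a chordless path is one of its endpoints. A chordless path that starts at its earliest vertex is increasing.

**Proof:** An interior vertex cannot be later than both of its neighbors on the path, since those two neighbors would then be adjacent. Both statements follow. ∎

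By Theorem 2.1, $u$ and $v$ lie in different components $C_u$ and $C_v$ of $M-T$. Let $q'$ and $q$ be the earliest vertices of $C_u$ and $C_v$, respectively. Exchanging $u$ and $v$ if necessary, assume that $q'\prec q$. Clearly $q\preceq v$.

We first show that $P(q)=T$. Since $q$ is the earliest vertex of its component, $P(q)\subseteq T$. Let $t\in T$, so that $t$ is adjacent to $u$ and $v$. A shortest path from $q'$ to $q$ within $C_u\cup\{t\}\cup C_v$ is chordless and passes through $t$. By Lemma A.1, its latest vertex is $q$, and so $t\prec q$.

Next take a shortest path from $t$ to $q$ within $C_v+t$. It starts at its earliest vertex, so it is increasing. An interior vertex would belong to $C_v$ and precede $q$, which is impossible. Hence $t\in P(q)$.

If $u\prec q$, we are done. Otherwise $q'\prec q\prec u$. A shortest path $q'=x_0,x_1,\dots,x_\ell=u$ in $C_u$ is increasing. Let $x_j$ be its first vertex that is later than $q$, so that $j\ge1$.

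Suppose that $i\ge j$ and that $x_i$ is adjacent to all of $T$. The vertices of $T$ precede $q$, so $T+x_{i-1}\subseteq P(x_i)$. This set is a clique, so $x_{i-1}$ is also adjacent to all of $T$. Starting from $x_\ell=u$ and descending, we find that $a=x_{j-1}$ and $b=x_j$ satisfy the second alternative. ∎

## B Proof of Correctness of the Selection Algorithm

### B.1 Properties 1 and 2

At any moment, list the finished vertices in finishing order, followed by the pending vertices. By Lemma 3.1, this is a construction order, so $M$ is chordal.

When the live arc $(p,v)$ is tested, Lemma 3.1 gives $N_M(v)=S\subseteq N_M(p)$. Thus $S$ is the separator of $pv$, and it separates $v$ from $p$. By Theorem 2.1, the pair is eligible. This proves Property 1.

Each candidate edge becomes an arc once, when its first endpoint is finished, and each arc is tested at most once. This proves Property 2.

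### B.2 Property 3

**Lemma B.1** Suppose that Grow$(T,U)$ is about to finish a vertex. Every pending vertex that is adjacent to all of $T$ in the final model belongs to $U$ at this moment.

**Proof:** Let $y\notin U$ be pending. Then $y$ is held by an outer call with some set $S$. That call is suspended in a round with a pivot $p\in T\setminus S$, and it held $y$ when the round began. By Lemma 3.1, the edge $py$ is not in the current model.

If $py$ is not a candidate, it is never added. Otherwise the arc $(p,y)$ existed when the round began. Either it was no longer live, or it was tested in that round. In both cases it is not live now, so $py$ is never added. Hence $y$ is not adjacent to all of $T$ in the final model. ∎

Let the candidate $uv$ be eligible in the final model, with separator $T$. Apply Theorem 2.3 to the finishing order to obtain $q$, and consider the moment just before $q$ is finished. Since $P(q)=T$, the running call is Grow$(T,U)$ for some $U$. By Line 2, no live arc has its head in $U$.

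Suppose that the second alternative of Theorem 2.3 holds. Then $a$ is finished and $b$ is pending, and $b\in U$ by Lemma B.1. The current neighborhood of $b$ is $T$, which does not contain $a$. So the edge $ab$ is added later, and the arc $(a,b)$ must be live now. This is a contradiction.

The first alternative therefore holds. So $u$ is finished and $v$ is pending, and $v\in U$ by Lemma B.1. The arc $(u,v)$ exists and is not live. The vertex $u$ is adjacent to all of $T$ in the final model. It is so already, because $u$ and the vertices of $T$ are all finished. By Lemma 3.1, the arc must have been tested.

The test rejected it, since $uv$ is not in the final model. The separator used in that test was the neighborhood of $v$ at the time, which is a subset of its present neighborhood $T$. ∎

## C Proof of Theorem 4.3

### C.1 The Distributions

Let $V=A\cup B\cup\{\alpha,\beta\}$ with $|A|=|B|=h$. Choose distinct $a_1,\dots,a_w\in A$ and distinct $b_1,\dots,b_w\in B$. Put $S_0=\emptyset$ and $S_j=\{a_1,b_1,\dots,a_j,b_j\}$.

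Let $M_j$ be the graph in which $\alpha$ is adjacent to all of $A$, $\beta$ is adjacent to all of $B$, and each vertex of $S_j$ is adjacent to every other vertex. The graph $M_w$ has at most $n+2wn\le3wn$ edges.

We assign a set $C(e)$ to each edge $e$ of $M_w$. The edges of $M_0$ form *stage* $0$, and for these $C(e)=e$. For $j\geq1$, stage $j$ consists of the edges of $M_j\setminus M_{j-1}$. They are listed below, where $S=S_{j-1}$, $a=a_j$ and $b=b_j$, and where $a'$ and $b'$ range over $A\setminus S_j$ and $B\setminus S_j$.

| Row | Edge $e$ | $C(e)$ | Edge $e$ | $C(e)$ |
|---|---|---|---|---|
| 1 | $ab$ | $S+a+b$ | | |
| 2 | $a\beta$ | $S+a+b+\beta$ | $b\alpha$ | $S+a+b+\alpha$ |
| 3 | $ab'$ | $S+\beta+a+b'$ | $ba'$ | $S+\alpha+b+a'$ |
| 4 | $bb'$ | $S+\beta+a+b+b'$ | $aa'$ | $S+\alpha+a+b+a'$ |

Order the edges by stage and then by row. Every pair in $C(e)$ other than $e$ is an earlier edge of $M_w$. In particular, the sets $C(e)$ are distinct.

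Put $\varepsilon=1/(32n^6)$ and $\lambda=\varepsilon^2/4$. Define a distribution on $\{-1,1\}^V$ by
$$\Pr(x)=2^{-n}\Bigl(1+\varepsilon\sum_{e\in M_w}\ \prod_{i\in C(e)}x_i\Bigr).$$
It is strictly positive. Its marginal on a set $Q$ has the same form, with the sum restricted to those $e$ for which $C(e)\subseteq Q$.

**Lemma C.1** The KL test accepts $(u,v\mid T)$ iff $\{u,v\}\subseteq C(e)\subseteq T+u+v$ for some $e$.

**Proof:** We use natural logarithms. Write the marginal on $Q$ as $2^{-|Q|}(1+g)$, and let $\nu(Q)$ be the number of sets $C(e)$ contained in $Q$. Under the uniform measure, $g$ has mean $0$ and second moment $\varepsilon^2\nu(Q)$. Also $|g|\le n^2\varepsilon\le1/2$.

For $|g|\le 1/2$ we have $|(1+g)\ln(1+g)-g-g^2/2|\le|g|^3$. Therefore
$$\bigl|\,|Q|\ln2-H(Q)-\tfrac12\varepsilon^2\nu(Q)\bigr|\le n^6\varepsilon^3=\varepsilon^2/32 .$$
It follows that $I(u;v\mid T)$ is within $\varepsilon^2/8$ of
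$$\tfrac12\varepsilon^2\bigl(\nu(T+u+v)-\nu(T+u)-\nu(T+v)+\nu(T)\bigr).$$
The expression in parentheses counts the sets described in the lemma. ∎

**Lemma C.2** Every forward selection run that ends in a terminal model ends in $M_w$.

**Proof:** Call a subgraph of $M_w$ *closed* if, with each edge $e$, it contains all pairs in $C(e)$. We proceed in three steps.

*Every model in a run is closed.* The null model is closed. Suppose that $M$ is closed and that an eligible pair $uv$ is accepted. By Lemma C.1, $uv$ is the only pair missing from some $C(e)$. If $e\ne uv$, then $e\in M$, and no pair of $C(e)$ could be missing. So $e=uv$, and $M+uv$ is closed.

*Every closed graph $M$ is chordal.* Let $i$ be the largest index with $a_ib_i\in M$, or $0$ if there is none. Then $S_i$ is a clique. Any edge of a stage $j\ge1$ forces $a_jb_j$ to be present, directly for rows 2 and 4, and through row 2 for row 3. Hence $M\subseteq M_i$.

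The possible neighbors of a vertex $a'\in A\setminus S_i$ are, in the order of the edges, $\alpha,b_1,a_1,\dots,b_i,a_i$. If $e$ is the latest edge of $M$ at $a'$, then $C(e)$ contains all neighbors of $a'$. Thus the neighborhood of $a'$ is a clique, and the same holds for the vertices of $B\setminus S_i$. Removing all these vertices leaves the clique $S_i$ and two nonadjacent vertices $\alpha$ and $\beta$, which form a chordal graph. So $M$ is chordal.

*A closed graph $M\ne M_w$ is not terminal.* Let $e$ be its earliest missing edge. Then $M+e$ is closed, and hence chordal, so $e$ is eligible. Its separator contains $C(e)\setminus e$, so the test accepts it by Lemma C.1. ∎

### C.2 The Adversary

The adversary chooses the pairs $(a_j,b_j)$ as the procedure runs. In *phase* $j$, for $0\le j\le w$, the first $j$ pairs have been fixed. Queries are answered using only the sets $C(e)$ of stages at most $j$. By Lemma C.1, the model remains a subgraph of $M_j$ during this phase.

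For $j<w$, call a query *critical* if its pair lies in $(A\setminus S_j)\times(B\setminus S_j)$ and its separator is $S_j$. When the last of these $(h-j)^2$ pairs is named in a critical query, the adversary declares it to be $(a_{j+1},b_{j+1})$. Phase $j+1$ then begins, and that query is answered as part of the new phase.

We check that the answers agree with the final distribution. A set $Q$ queried in phase $j$ contains at most one non-edge of $M_j$. By the table, every set $C(e)$ of a later stage contains at least two non-edges of $M_j$, with the single exception of $S_{j+1}$. If $S_{j+1}\subseteq Q$, then the queried pair is $a_{j+1}b_{j+1}$. The common neighbors of this pair in $M_j$ are exactly $S_j$, so the query is critical. By the adversary's choice, no such query was answered in phase $j$. Hence no set of a later stage affects any answer given in that phase.

Suppose that the procedure stops in a phase $j<w$. Let $(a_{j+1},b_{j+1})$ be a pair not yet named in a critical query of that phase, and choose the remaining pairs arbitrarily. All answers agree with the resulting distribution. The model is contained in $M_j\neq M_w$, so it is not terminal by Lemma C.2, a contradiction.

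The procedure must therefore reach phase $w$. It makes at least
$$\sum_{j=0}^{w-1}(h-j)^2\ \ge\ wh^2/4$$
queries, and it ends in $M_w$, having added $k\le3wn$ edges. Since $h\ge n/3$, the number of queries is at least $nk/108$. ∎
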